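# The Price of Secret Repositories: Minimax Regret of Agent-Private Federated Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study $N$ competing agents that learn a common mean-reward function through a trusted third party. There are $S$ contexts and $K$ items. Each agent serves $T$ i.i.d. users from its own population, and recommends from its own secret repository, which has at most $2^H$ possible values. Everything the other agents see must be $(\varepsilon,\delta)$-differentially private with respect to that repository and all of those users. For $\varepsilon\le1$ and $0<\delta\le1/(800N^2)$, we determine the minimax regret for all $N,T,S,K,H$, up to polylogarithmic factors. In the worst case, cooperation is useless below about $\sqrt{S+H}/\varepsilon$ agents, and it helps above that number if the horizon is long enough for learning. The threshold is at most $\sqrt{S+K}/\varepsilon$, although the reward table has $SK$ entries. The protocol that attains it publishes only which items have been rejected; its computation is exponential in $S+H$. We also determine the minimax rate for Lipschitz rewards on continuous context and item spaces.

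**Index Terms**—Recommender system, differential privacy, federated learning, contextual bandits, item repository, minimax regret.

## 1 Introduction

### 1.1 Motivation

Zhou, Wang, Guo, Gong and Zheng [1] proposed a distributed recommender system in which competing providers, called agents, learn together through a trusted third party (TTP). They identified two secrets to protect: the users' contexts and the agents' item repositories.

Their privacy analysis for agents compares reward databases that differ in one entry. A repository is a much larger secret. One item can be recommended thousands of times, and its presence changes which other items are worth trying. This leaves open the question behind their framework:

*How much can agents gain from one another if their competitors must learn essentially nothing about what they stock or whom they serve?*

Cooperation reduces regret by dividing the work of exploration. An agent can safely skip an item only if somebody else has tried it, and that fact is itself information about another repository. Publishing a noisy reward table, as in Section 4, gives a better guarantee than learning alone only when $N$ exceeds about $\sqrt{SK}/\varepsilon$. We show that far fewer agents can suffice, and we find how many are necessary.

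### 1.2 Related Work and Technical Comparison

Most work on private federated bandits protects one interaction [1]–[3]. The closest work to ours is by Huang *et al.* [4], who protect a client's whole history in $d$-dimensional linear contextual bandits. Their algorithm needs margin and diversity conditions. Diversity requires the optimal actions of each client to span the parameter space, which fails for tabular rewards. Without the margin condition they prove a lower bound $\Omega(\min\{N,\max\{\sqrt N,1/\varepsilon\}\}\sqrt{dT})$, which is linear in $N$ only up to $N\approx1/\varepsilon$. We assume neither condition, allow secret action sets, and obtain matching bounds with a dimension-dependent threshold.

Cooperation with different arm sets was studied without privacy in [5]. The non-private Lipschitz rate is due to [6], [7].

Our first algorithm calls the relative-error query release mechanism PREM of Ghazi *et al.* [8]. The new step is to organize exploration so that an agent's $SK$ possible findings have a description of about $S+H$ bits. Our second algorithm uses tree aggregation [9], [10], as [1] does. It also uses recentering and clipping from private mean estimation [11], [12], and adaptive privacy accounting in the spirit of [13]. Our lower bounds combine fingerprinting [14], [15], a coupling argument like that of [16], and the bandit change of measure of [17].

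### 1.3 Contributions

All results assume a TTP, a common mean-reward function, and i.i.d. users at each agent.

1. For $\varepsilon\le1$ and $0<\delta\le1/(800N^2)$, we determine the minimax regret up to polylogarithmic factors, for finite spaces (Theorem 1) and for Lipschitz rewards (Theorem 2).
2. We give a protocol that reaches the threshold $\sqrt{S+H}/\varepsilon$ with polylogarithmically many communication rounds.
3. When $H>1600S$ and $T\ge SK$, we show that protecting repositories alone already prevents a worst-case gain below about $\sqrt H/\varepsilon$ agents (Corollary 1).

Section 2 formulates the problem. Sections 3 and 4 give the algorithms, Section 5 proves optimality, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 System Model

Fix integers $N,T\ge1$, $S,K\ge2$ and $0\le H\le K$. Put $D=S+H$.

**Agents and items.** Agent $j\in[N]$ has a nonempty repository $A_j\subseteq[K]$. It belongs to a public family $\mathcal R_j$ with $|\mathcal R_j|\le2^H$. Thus $H=0$ means public repositories, and $H=K$ allows arbitrary secret ones.

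**Users.** In each of $T$ rounds, agents $1,\dots,N$ serve one user each, in that order. A user has a context $c\in[S]$ and a reward vector $y\in[0,1]^K$. The agent sees $c$, recommends some $a\in A_j$, and observes only $y(a)$.

Users are independent, and those of one agent are identically distributed. Agent $j$ has an arbitrary unknown context distribution $\nu_j$. The unknown table $\mu(c,a)=\mathbb E[y(a)\mid c]$ is common to all agents.

**Trusted third party.** Between any two users, agents may exchange private messages with the TTP. All communication passes through the TTP, which has no data of its own.

### 2.2 Adversary Model

Agents follow the protocol, but any $N-1$ of them may pool their views. A view consists of an agent's coins, messages, observations and recommendations. The *data* of agent $j$ are $A_j$ and all of its $T$ users.

**Definition 1.** A protocol is *$(\varepsilon,\delta)$-agent-private* if, for every $j$ and any two data collections that differ only in the data of $j$, the joint view $V_{-j}$ of the other agents satisfies
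$$\mathbb P[V_{-j}\in\mathcal O]\le e^\varepsilon\,\mathbb P'[V_{-j}\in\mathcal O]+\delta\quad\text{for all events }\mathcal O.$$

This is joint differential privacy [18] with a whole agent as the unit. An agent's own recommendations may depend on its own data. That exception is necessary for sublinear regret [19].

### 2.3 Performance Analysis

Let $\mu_j^*(c)=\max_{a\in A_j}\mu(c,a)$. The regret is
$$R=\mathbb E\sum_{j=1}^N\sum_{t=1}^T\big(\mu_j^*(c_{jt})-\mu(c_{jt},a_{jt})\big).$$
Let $R^*$ be the worst-case regret of the best agent-private protocol, maximized over the families $\mathcal R_j$.

Throughout, $0<\varepsilon\le1$, and $\Lambda=C\ln(NTSK/(\varepsilon\delta))$ for a large absolute constant $C$. The symbol $\lesssim$ hides a constant and a fixed power of $\Lambda$. The symbol $\Omega$ hides only a constant.

**Theorem 1.** *Let $0<\delta\le1/(800N^2)$, and define*
$$r=\max\Big\{1,\ \min\Big\{N,\ \frac{\sqrt{S+H}}{\varepsilon},\ \frac{SK}{N\varepsilon^2}\Big\}\Big\},\qquad \bar R=\min\big\{NT,\sqrt{rSKNT}\big\}.$$
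*Then $R^*\lesssim\bar R$ and $R^*=\Omega\big(\bar R/\sqrt{1+\ln N}\big)$.*

Apart from the trivial cap $NT$, there are four regimes.

| Number of agents | Regret | Meaning |
|---|---|---|
| $N\le\sqrt D/\varepsilon$ | $N\sqrt{SKT}$ | no gain over learning alone |
| $\sqrt D/\varepsilon\le N\le SK/(\varepsilon\sqrt D)$ | $\sqrt{SKNT\sqrt D/\varepsilon}$ | exploration is repeated $\sqrt D/\varepsilon$ times |
| $SK/(\varepsilon\sqrt D)\le N\le SK/\varepsilon^2$ | $SK\sqrt T/\varepsilon$ | total regret does not grow with $N$ |
| $N\ge SK/\varepsilon^2$ | $\sqrt{SKNT}$ | the non-private rate |

In the *Lipschitz model*, contexts lie in $[0,1]^{d_c}$ and repositories are arbitrary nonempty finite subsets of $[0,1]^{d_i}$. The function $\mu$ is $1$-Lipschitz in the sup norm. Everything else is unchanged.

**Theorem 2.** *Fix $d_c,d_i\ge1$, and put $d=d_c+d_i$ and $d_*=\max\{d_c,d_i\}$. For $0<\delta\le1/(800N^2)$, the minimax regret in the Lipschitz model is $NT\gamma$, where*
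$$\gamma=\max\Big\{(NT)^{-\frac1{d+2}},\ \min\Big\{T^{-\frac1{d+2}},\ (\varepsilon NT)^{-\frac1{d+2+d_*/2}},\ (\varepsilon N\sqrt T)^{-\frac1{d+1}}\Big\}\Big\},$$
*up to constants depending on $d$ and factors polylogarithmic in $NT/(\varepsilon\delta)$.*

To cover discretization, we prove the upper bounds for *$\eta$-approximate* instances. In these, agent $j$ has means $\mu_j(c,a)$ within $\eta$ of a table $\mu$ with values in $[0,1]$. Regret is still measured by $\mu$.

We will use the following consequence of Chebyshev's inequality. If $X$ is binomial with mean $\lambda$, then
$$\lambda\le2X+\zeta,\qquad\text{where }\ \zeta=\lambda\mathbf 1\{X<\lambda/2\}\ \text{ and }\ \mathbb E\zeta\le4.\tag{1}$$

## 3 Proposed Algorithm

### 3.1 Algorithm Description of PRB

In the Private Rejection Board (PRB), each *pair* $(j,c)$ runs a binary search for $\mu_j^*(c)$. The TTP announces which comparisons nobody needs to repeat.

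Fix a target accuracy $w_*\in[(NT)^{-1/2},1)$ with $w_*\ge16\eta$. Let $w_k=(3/4)^k$, and let $P$ be the least integer with $w_P\le w_*$. Put
$$I=\lceil\log_2N\rceil,\qquad p_i=2^{i-I},\qquad L=P(I+1),\qquad \tau_k=\Big\lceil\frac{Tw_*}{Lw_k}\Big\rceil.$$
Phase $k<P$ consists of slots $i=0,\dots,I$, each lasting $\tau_k$ rounds. Within phase $k$, write $w=w_k$ and $\Theta=(w/4)\mathbb Z\cap[0,1]$.

A *task* is a triple $q=(c,a,\theta)$ with $\theta\in\Theta$. To *test* it, an agent recommends $a$ to successive users with context $c$. Let $\bar y$ be the mean of the first $n$ rewards. The test stops at the first $n$ for which
$$|\bar y-\theta|\ge\sqrt{\Lambda/n}\qquad\text{or}\qquad\sqrt{\Lambda/n}\le w/16.$$
It *accepts* if $\bar y\ge\theta$, and *rejects* otherwise.

**Algorithm 1: PRB.** Each pair starts with $\ell=0$ and an arbitrary *incumbent* item of $A_j$. It recommends the incumbent whenever it is not testing.

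At the start of each phase, all tasks are *open*. Every pair that is not frozen becomes *searching*, and chooses $\theta\in\Theta$ nearest to $\ell+w/2$. Slot $i$ proceeds as follows.

1. The TTP publishes fresh independent coins $\xi_{jca}\sim\mathrm{Bernoulli}(p_i)$.
2. Each searching pair scans its open tasks $(c,a,\theta)$, $a\in A_j$, in increasing order of $a$. It tests those with $\xi_{jca}=1$. Moving along the list takes no time.
   - After a rejection, the scan continues.
   - After an acceptance, $a$ becomes the incumbent, $\ell$ increases by $w/4$, and the pair stops searching for this phase.
   - If the slot ends during a test, the pair is *frozen* and keeps its incumbent forever.
3. For each task $q$, the TTP publishes a private estimate $\hat f(q)$ of the number $f(q)$ of agents that rejected $q$ in this slot. It *closes* $q$ for the rest of the phase if $\hat f(q)>\alpha$.

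The estimate and the threshold $\alpha$ are specified next. If the schedule exceeds $T$ rounds, it is cut off. We analyze the complete schedule, which can only have larger regret.

### 3.2 Differentially Private Framework

We use the following published result, with its relative-error parameter set to $1/4$.

**Lemma 1** ([8, Theorem 3.1]). *Let $\mathcal X$ be finite, let $\mathcal F$ be a family of maps $\mathcal X\to\{0,1\}$, and let $0<\varepsilon_0\le1$ and $\delta_0,\beta_0\in(0,1)$. There is a mechanism on datasets in $\mathcal X^N$ that is $(\varepsilon_0,\delta_0)$-differentially private under replacement of one record. With probability at least $1-\beta_0$, it estimates all counts $f=\sum_j\phi(x_j)$, $\phi\in\mathcal F$, so that*
$$\tfrac34f-\alpha\le\hat f\le\tfrac54f+\alpha,$$
*where*
$$\alpha=\tilde O\Big(\varepsilon_0^{-1}\big(\log N\log\tfrac1{\delta_0}\big)^{3/2}\sqrt{\log|\mathcal X|}\,\log\tfrac{|\mathcal F|}{\beta_0}\Big)$$
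*and $\tilde O$ hides factors polylogarithmic in its argument.*

An agent may reject up to $SK$ tasks in a slot, but it can report them briefly. Let $z_c$ be the last item it rejected in context $c$ during the slot, and let $\theta_c$ be its threshold there. Set both to $0$ if there was no rejection. The agent sends the record
$$x_j=\big(j,\ A_j,\ (\theta_c,z_c)_{c\in[S]}\big).$$
It rejected $(c,a,\theta)$ exactly when this task was open and
$$\theta=\theta_c,\qquad a\in A_j,\qquad a\le z_c,\qquad \xi_{jca}=1.$$
Given the public information, $f(q)$ is therefore a counting query on a universe of size at most
$$N\,2^H\big(5(K+1)/w_*\big)^S.$$
The logarithm of this size is $\lesssim D$. The TTP applies Lemma 1 with $\varepsilon_0=\varepsilon/L$, $\delta_0=\delta/L$ and $\beta_0=1/(2NTL)$. Hence we may take
$$1\le\alpha\lesssim\sqrt D/\varepsilon.\tag{2}$$

**Theorem 3.** *PRB is $(\varepsilon,\delta)$-agent-private.*

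*Proof:* Fix the coins and the earlier publications. Changing the data of agent $j$ then changes only the record $x_j$. By adaptive composition over the $L$ slots, the public transcript is $(\varepsilon,\delta)$-private. As in the billboard argument of [20], the other agents' views are functions of this transcript and their own data. □

### 3.3 Regret Analysis

Let $\mathcal E$ be the event that all calls to Lemma 1 are accurate and that every test satisfies $|\bar y-\mu_j(c,a)|\le\sqrt{\Lambda/n}$ at every sample size $n$. By Hoeffding's inequality and a union bound, $\mathbb P[\mathcal E^c]\le1/(NT)$. For a task $q=(c,a,\theta)$, put
$$\kappa(q)=|\mu(c,a)-\theta|+w.$$

**Lemma 2.** *The following hold on $\mathcal E$.*

*(a) After $k$ phases, every unfrozen pair satisfies $\ell\le\mu(c,\text{incumbent})\le\mu_j^*(c)\le\ell+w_k$.*

*(b) A test of $q$ uses $O(\Lambda/\kappa(q)^2)$ users and incurs regret $O(\Lambda/\kappa(q))$.*

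*Proof:* By the stopping rule and $\eta\le w/16$, acceptance implies $\mu(c,a)\ge\theta-w/8$, and rejection implies $\mu(c,a)\le\theta+w/8$. A closed task had $\hat f>\alpha$, hence $f\ge1$. So it also satisfies $\mu(c,a)\le\theta+w/8$.

Claim (a) holds for $k=0$. For the inductive step, use $|\theta-\ell-w/2|\le w/8$. An accepted item has mean at least $\ell+w/4$, so the updated interval is valid and has width $3w/4$. Otherwise an unfrozen pair completes slot $I$, where $p_I=1$. Each of its tasks is then closed or rejected, so $\mu_j^*(c)\le\ell+3w/4$.

For (b), write $g=|\mu(c,a)-\theta|$ and suppose $\sqrt{\Lambda/n}\le\kappa(q)/32$. If $g\le w$, the second stopping condition holds. If $g>w$, then $|\bar y-\theta|\ge7g/8$, so the first holds. This bounds the length of the test. Each of its users costs at most $\ell+w-\mu(c,a)\le\kappa(q)$, since $\ell\le\theta$. □

The next lemma bounds the duplication of work. Put
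$$B=SK\sqrt D/\varepsilon+NS.$$

**Lemma 3.** *Fix a phase, and let $X_i(q)$ be the number of tests of $q$ started in slot $i$. For $p\in\{1,2\}$,*
$$\mathbb E\sum_{i,q}X_i(q)\,\kappa(q)^{-p}\lesssim B\,w^{-p}.$$

*Proof:* Let $Y_i(q)$ be the number of pairs whose scan reaches the open task $q=(c,a,\theta)$ in slot $i$. Which pairs reach it does not depend on this slot's coins $(\xi_{jca})_j$. Given $Y_i(q)$, the count $X_i(q)$ is therefore binomial with mean $p_iY_i(q)$. In particular, $\mathbb EX_0(q)\le Np_0\le1$.

A pair that reaches $q$ in slot $i\ge1$ completed its scan in slot $i-1$, so it reached $q$ then too. Since $p_i=2p_{i-1}$, inequality (1) gives
$$\mathbb EX_i(q)\le4\,\mathbb E\big[X_{i-1}(q)\mathbf 1\{q\text{ is open in slot }i\}\big]+8.$$

Let $O_i(q)$ count the tests of $q$ in slot $i$ that end in acceptance or freezing. If the release after slot $i-1$ is accurate and $q$ stays open, that slot had at most $3\alpha$ rejections of $q$. The release fails with probability at most $1/N$, and $X_{i-1}(q)\le N$. Thus
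$$\mathbb EX_i(q)\le12\alpha+12+4\,\mathbb EO_{i-1}(q).$$

A pair accepts or freezes at most once per phase, so $\sum_{i,q}O_i(q)\le NS$. Also $\kappa(q)\ge w$. For each $(c,a)$, the spacing of $\Theta$ gives $\sum_\theta\kappa(c,a,\theta)^{-p}\lesssim w^{-p}$. Summing over $i$ and $q$ and using (2) proves the claim. □

**Theorem 4.** *On $\eta$-approximate instances, PRB with $w_*=\max\{16\eta,\sqrt{B/(NT)}\}$ has*
$$R\lesssim\eta NT+\sqrt{\big(SK\sqrt D/\varepsilon+NS\big)NT}.$$

*Proof:* If $w_*\ge1$, any policy meets the bound. Otherwise $\mathcal E^c$ contributes $\lesssim1$, and the regret on $\mathcal E$ has three parts.

*Tests.* By Lemmas 2 and 3, the tests of phase $k$ cost $\lesssim B/w_k\le B/w_*$.

*Incumbents of unfrozen pairs.* A slot of phase $k$ costs at most $N\tau_kw_k\le NTw_*/L+N$. The rounds after the last phase cost at most $NTw_*$. The total is at most $2NTw_*+NL$.

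*Frozen pairs.* A pair frozen in phase $k$ loses at most $w_k$ per later user. Later contexts are independent of the freezing. The expected loss of these pairs is thus at most
$$Tw_k\sum_{j,c}\nu_j(c)\,\mathbb P[(j,c)\text{ freezes in phase }k].\tag{3}$$
The number of users that $(j,c)$ receives in a slot is binomial with mean $\tau_k\nu_j(c)$. If the pair freezes in that slot, all of these users went to tests. By (1), Lemma 2(b) and Lemma 3,
$$\tau_k\sum_{j,c}\nu_j(c)\,\mathbb P[(j,c)\text{ freezes in phase }k,\ \mathcal E]\lesssim \frac B{w_k^2}+NS(I+1)\lesssim\frac B{w_k^2}.$$
The event $\mathcal E^c$ adds at most $1$ to (3). Hence (3) is $\lesssim 1+TB/(\tau_kw_k)\lesssim B/w_*$.

Adding the three parts gives $R\lesssim NTw_*+B/w_*$. □

**Remark 1.** The term $NS$ pays for each pair to find its own good items, since only rejections are shared. It is dominated in the range where PRB is needed.

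**Time and Communication Complexity.** PRB has $L\lesssim1$ communication rounds, and each upload has $\lesssim D$ bits. PREM maintains weights on the whole record universe, so the TTP's computation is exponential in $D$.

## 4 Proposed Adaptive Algorithm

With very many agents, the target accuracy is finer than one agent can reach, and weak evidence must be pooled. Regret-Weighted Voting (RWV) gives each contribution a weight proportional to a bound on the regret it causes. The cost of refining an entry then does not depend on who holds the item.

Fix $w_*\in[(NT)^{-1/2},1)$ with $w_*\ge16\eta$. Put
$$\sigma=100\Lambda^{3/2}\sqrt T/\varepsilon,\qquad\Upsilon=2\Lambda\sigma.$$

**Algorithm 2: RWV.** Each *cell* $x=(c,a)$ has a public center $m$ and radius $\rho$, initially $1/2$ and $1$. Each agent divides its own recommendations of $x$ into consecutive batches of sizes $1,2,4,\dots$. It uses the rewards of a batch only once the batch is complete.

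1. *Recommend.* The agent maximizes $\min\{m+\rho,\ \bar y+\sqrt{\Lambda/b}+w_*\}$ over its repository, breaking ties by index. Here $\bar y$ and $b$ are the mean and size of its last complete batch for the cell. The second term is $+\infty$ if there is no such batch.
2. *Vote.* On completing a batch while $\rho>w_*$, it sends the TTP the weight $\omega=\min\{b\rho,\sqrt b\}$ and the vote $z=\omega(\bar y-m)/\rho$, clipped to $\pm3\sqrt{\Lambda b}$.
3. *Aggregate.* For each cell and radius, let $W$ and $Z$ be the running sums of weights and votes. At the end of each dyadic interval of the $NT$ steps, the TTP publishes the increments of all these counters over the interval, each with independent $\mathcal N(0,\sigma^2)$ noise. Adding the intervals that make up the elapsed time gives $\hat W$ and $\hat Z$.
4. *Refine.* After each user, every cell with $\rho>w_*$ and $\hat W\ge8(\Upsilon+\Lambda/\rho)$ is updated by $m\leftarrow m+\rho\hat Z/\hat W$, and then $\rho\leftarrow\rho/2$.

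### 4.1 Privacy and Regret Bound Analysis

**Theorem 5.** *RWV is $(\varepsilon,\delta)$-agent-private.*

*Proof:* Suppose an agent recommends cell $x$ a total of $n_x$ times. Its batch sizes are geometric, so for this cell
$$\sum(\omega+|z|)\le4\sqrt\Lambda\sum\sqrt b\le14\sqrt{\Lambda n_x}.$$
Since $\sum_xn_x=T$, its contribution to one layer of dyadic intervals has squared Euclidean norm at most $196\Lambda T$. This holds for all data and every public transcript. There are at most $\Lambda$ layers.

Now change this agent's data. Along any fixed transcript, the other agents' contributions are unchanged. The conditional means of the publications therefore differ by a total squared norm of at most $784\Lambda^2T$.

The log-likelihood ratio of the transcript is $\mathcal M+\mathcal V/2$. Here $\mathcal M$ is a martingale with conditionally Gaussian increments, whose total conditional variance is
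$$\mathcal V\le784\Lambda^2T/\sigma^2\le\varepsilon^2/(12\Lambda).$$
By the exponential martingale inequality, $\mathbb P[\mathcal M>\varepsilon/\sqrt6]\le e^{-\Lambda}\le\delta$. So the log-likelihood ratio exceeds $\varepsilon$ with probability at most $\delta$. The transcript is private, and the other views are functions of it and of those agents' data. □

**Theorem 6.** *On $\eta$-approximate instances, RWV with $w_*=\max\{16\eta,\sqrt{SK/(NT)}\}$ has*
$$R\lesssim\eta NT+\sqrt{SKNT}+SK\sqrt T/\varepsilon.$$

*Proof:* Again assume $w_*<1$. With probability at least $1-1/(NT)$, the following hold at all times.

- All counter errors are at most $\Upsilon$.
- Every complete batch satisfies $|\bar y-\mu_j(x)|\le\sqrt{\Lambda/b}$.
- For every cell and radius, the sum $U=\sum\omega(\bar y-\mu_j(x))/\rho$ over its votes satisfies $|U|\le W/16+2\Lambda/\rho$.

The first two are Gaussian and Hoeffding tail bounds. For the third, reveal the rewards of a batch only when it is completed. They are independent of everything used before. The increment of $U$ is then centered and sub-Gaussian, with variance proxy $\omega^2/(4b\rho^2)\le\omega/(4\rho)$. Thus $\exp(\pm\lambda U-\lambda^2W/(8\rho))$ is a supermartingale. Apply Ville's inequality with $\lambda=\rho/2$, and take a union bound.

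On this event we show by induction that $|m-\mu(x)|\le\rho$. While this holds, an unclipped vote has size at most $\sqrt{\Lambda b}+2\sqrt b$, so no clipping occurs. Put $u=(\mu(x)-m)/\rho\in[-1,1]$. Since $\eta\le\rho/16$,
$$|Z-Wu|\le W/8+2\Lambda/\rho.$$
At a refinement, therefore,
$$|\hat Z-\hat Wu|\le\hat W/8+3\Upsilon+2\Lambda/\rho\le\hat W/2.$$
The new center is within $\rho/2$ of $\mu(x)$, which completes the induction.

All indices in step 1 are thus upper bounds on $\mu$. A recommendation costs at most $2\rho$, and also at most $2\sqrt{\Lambda/b}+2w_*$ if the preceding batch had size $b$. If $\rho\le w_*$, the cost is at most $2w_*$.

If $\rho>w_*$, we charge the cost to a vote. An agent's first recommendation of a cell costs at most twice its own weight. For a later one, the preceding batch voted with some weight $\omega$ at a radius at least $\rho$. The cost is then at most $2w_*+2\sqrt\Lambda\,\omega/b$, and at most $2b$ recommendations are charged to that batch in this way. The total regret is at most
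$$2NTw_*+6\sqrt\Lambda\sum\omega.$$

By the refinement rule, each cell and radius collects weight at most $9\Upsilon+8\Lambda/w_*+\sqrt T$. The last term covers the final vote. There are $\lesssim SK$ combinations of cell and radius, so
$$R\lesssim NTw_*+SK/w_*+SK\sqrt T/\varepsilon.\qquad\square$$

## 5 Optimality Results

In this section $\delta\le1/(800N^2)$ and $\varepsilon'=800\varepsilon\sqrt{1+\ln N}$. Rewards are independent Bernoulli variables with mean $1/2$ or $1/2+\Delta$, where $\Delta\le1/4$. The Kullback–Leibler divergence between these two laws is at most $4\Delta^2$ in either direction.

### 5.1 Private Agents Cannot React to Popularity

Consider $n\le N$ agents and $M$ i.i.d. random *columns*. A column will be a context or a group of items. Column $u$ has a label and a set $J_u\subseteq[n]$ of *holders*. Given the columns, the agents' data are independent. The law of an agent's data depends only on the labels and on which columns that agent holds.

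Fix a class $\mathcal Z$ of labels, of probability $\beta$. Given any label in $\mathcal Z$, suppose that $|J_u|$ is uniform on $\{1,\dots,m_0\}$ and that $J_u$ is uniform given its size. Let $F_{ju}\in[0,1]$ be any function of the labels and the view of agent $j$. Let $\bar F_u$ be its average over $j\in J_u$, and define
$$g(m)=\frac1M\sum_u\mathbb E\big[\bar F_u\ \big|\ \text{the label of }u\text{ is in }\mathcal Z,\ |J_u|=m\big].$$

**Lemma 4.** *If the protocol is agent-private, $\beta\ge1/2$ and $n\le\max\{1,\sqrt M/\varepsilon'\}$, then $|g(m_1)-g(1)|\le1/100$ for all $m_1\le m_0$.*

*Proof:* We may assume $m_1\ge2$. Fix an agent $i$. Call $u$ *eligible* if its label is in $\mathcal Z$ and $m=|J_u\setminus\{i\}|$ satisfies $1\le m<m_1$. For each such $m$, this event has probability $\beta(n+1)/(nm_0)$.

Condition on the labels, the sets $J_u\setminus\{i\}$, and the other agents' data. The indicators $\chi_u=\mathbf 1\{i\in J_u\}$ are then independent. For eligible $u$, Bayes' rule gives $\mathbb P[\chi_u=1]=q_u:=(m+1)/(n+1)$. Let $F_u^{-i}$ be the average of $F_{ju}$ over $J_u\setminus\{i\}$, and put
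$$\Psi_i=\sum_{u\text{ eligible}}F_u^{-i}\Big(\frac{\chi_u}{q_u}-\frac{1-\chi_u}{1-q_u}\Big).$$

Sum over $i$ the contributions of one column in $\mathcal Z$. Its holders contribute $(n+1)\bar F_u$ if $2\le|J_u|\le m_1$, and zero otherwise. Its non-holders contribute $-(n+1)\bar F_u$ if $|J_u|<m_1$, and zero otherwise. All intermediate sizes cancel, so
$$\sum_i\mathbb E\Psi_i=\frac{(n+1)M\beta}{m_0}\big(g(m_1)-g(1)\big).\tag{4}$$

Define $\Psi_i'$ by the same formula, but take the views from a run in which the data of $i$ are replaced by fixed default data. Under the conditioning, these views are independent of $(\chi_u)_u$. Hence $\mathbb E\Psi_i'=0$, and
$$\mathbb E\Psi_i'^2\le\frac{M\beta(n+1)}{nm_0}\sum_{m=1}^{n-1}\Big(\frac{n+1}{m+1}+\frac{n+1}{n-m}\Big)\le\frac{2M\beta(n+1)^2(1+\ln n)}{nm_0}.$$

For fixed columns and data, $\Psi_i$ is a function of $V_{-i}$, bounded in absolute value by $M(n+1)$. Apply Definition 1 to its positive and negative parts, use $e^\varepsilon-1\le2\varepsilon$, and average. This gives
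$$|\mathbb E\Psi_i|\le2\varepsilon\,\mathbb E|\Psi_i'|+2\delta M(n+1).$$
Substituting into (4), with $m_0\le n$ and $\beta\ge1/2$, yields
$$|g(m_1)-g(1)|\le4\varepsilon n\sqrt{(1+\ln n)/M}+4\delta n^2\le1/100.\qquad\square$$

### 5.2 Hard Instances

We build three kinds of random instance, called *tiles*, each for $n$ agents.

**Tile A (secret audiences).** There are $s\le T$ contexts, plus a dummy context in which all means are $1/2$. Every agent holds the same $k\ge2$ items. The columns are the $M=s$ contexts, with $m_0=n$. The label of a context is a uniformly random item, which is the only item of mean $1/2+\Delta$ there. An agent sees each context it holds with probability $1/s$, and otherwise sees the dummy.

**Tile B (secret repositories).** All agents draw contexts uniformly from $[s]$, where $s\le T$. There are $M=h\ge\max\{1600,4s\}$ columns of $b$ items each, and we put $k=hb$. A repository consists of the agent's columns and one common dummy item, so it has $2^h$ possible values.

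With probability $1-\beta$ a column is *null*, and its number of holders is uniform on $[n]$. With probability $\beta$ it is *good*, and its number of holders is uniform on $[m_0]$. The label of a good column is one of its $sb$ cells, chosen uniformly. That cell has mean $1/2+\Delta$, and all other means are $1/2$. With $x=ns/h$, choose
$$(\beta,m_0)=\begin{cases}(x,\ 1),&x\le1/2,\\ (1/2,\ \lfloor4x\rfloor-1),&x>1/2.\end{cases}$$
Then $1\le m_0\le n$. The expected number of good items that a given agent holds for a given context is
$$\lambda=\frac{\beta(m_0+1)}{2x}\in[2/3,1].$$

For both tiles, call $sk$ the *area*.

**Lemma 5.** *Suppose $n\le\max\{1,\sqrt M/\varepsilon'\}$ and $\Delta\le\min\{1,\sqrt{sk/T}\}/3000$. On Tile A or B, every agent-private protocol has expected regret at least $nT\Delta/80$.*

*Proof:* A context of probability $1/s$ occurs at least $\lfloor T/s\rfloor\ge T/(2s)$ times with probability at least $1/2$. This holds because a binomial median is at least the integer part of the mean.

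*Tile A.* Put $v=\lfloor T/s\rfloor$. Let $vF_{jc}$ be the number of suboptimal recommendations among agent $j$'s first $v$ users with context $c$.

Suppose that $j$ is the sole holder of $c$ and sees it at least $v$ times. Only its own recommendations reveal anything about the label. Compare with the instance in which all means at $c$ equal $1/2$. By Pinsker's and Jensen's inequalities, as in [17], the expected fraction of optimal recommendations among those $v$ is at most
$$1/k+\Delta\sqrt{2v/k}\le3/4.$$
Hence $g(1)\ge1/8$, and Lemma 4 gives $g(m)\ge1/9$ for all $m$. The regret is at least
$$\Delta vs\cdot\frac1n\sum_{m=1}^n m\,g(m)\ge nT\Delta/36.$$

*Tile B.* Put $v=\lfloor400T/(sk)\rfloor$. Call a cell *heavy* for an agent that recommends it more than $v$ times. For a null column, let $F_{ju}$ be the fraction of its $sb$ cells that are heavy for $j$. For a good column, let $F_{ju}$ indicate that its good cell is heavy for $j$. Let $g_0$ and $g_1$ be the functions $g$ for these two classes. We bound $g_1$ in four steps.

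1. An agent has at most $sk/400$ heavy cells. Its values $F_{ju}$ on null columns therefore sum to at most $h/400$. Summing over agents and taking expectations gives $(hn/4)\min_mg_0(m)\le nh/400$. So $\min_mg_0(m)\le1/100$.
2. Lemma 4 gives $g_0(1)\le2/100$.
3. Take a column with a sole holder, and change its label from null to a given cell. Only that holder can sample the cell. Whether the cell becomes heavy is decided after at most $v$ of its rewards have been seen. Pinsker's inequality, averaged over the cell, gives $g_1(1)\le g_0(1)+\Delta\sqrt{2v}\le3/100$.
4. If $m_0>1$, then $\beta=1/2$ and Lemma 4 applies to the good class. In either case $g_1(m)\le1/25$ for all $m\le m_0$.

The expected number of heavy good cells, summed over agents, is thus at most $\lambda ns/25\le ns/25$.

A pair $(j,c)$ has exactly one good item with probability $\lambda(1-\lambda/h)^{h-1}\ge1/5$. Independently, it has at least $T/(2s)$ users with probability at least $1/2$. In expectation, at least $ns/10-ns/25\ge ns/20$ pairs have both properties and a good cell that is not heavy. Since $k\ge1600$, each of them makes at least $T/(2s)-v\ge T/(4s)$ mistakes. Each mistake costs $\Delta$. □

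**Tile C (small gaps).** There is one context, and all agents hold the same two items. A uniformly random one of them has mean $1/2+\Delta$.

**Lemma 6.** *If $\Delta\sqrt T(1+n\varepsilon)\le1/8$, every agent-private protocol has expected regret at least $nT\Delta/4$ on Tile C.*

*Proof:* The two possible laws of one agent's data are within total variation $t=2\Delta\sqrt T$. Switch the agents from one law to the other, one at a time, using maximal couplings.

Switching agent $j$ moves its own view by at most $t$. By privacy, switching any other agent moves it by at most $t(2\varepsilon+\delta)$. The total is at most $2t(1+n\varepsilon)\le1/2$. So each recommendation is wrong with average probability at least $1/4$. □

### 5.3 The Lower Bound

**Lemma 7.** *For every real $Q\in[1,\min\{SK,T\}]$, some Tile A or B fits into $S$ contexts and $K$ items, needs at most $2^H$ possible repositories, has area in $[Q/4,2Q]$, and has $M=\Omega(\min\{Q,D\})$.*

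*Proof:* If $\min\{Q,H\}\le1600S$, take Tile A with
$$s=\min\{S-1,\lfloor Q\rfloor\},\qquad k=\min\{K,\max\{2,\lfloor Q/s\rfloor\}\}.$$
Then $sk\le2Q$. Either $k\ge\lfloor Q/s\rfloor$ or $(s,k)=(S-1,K)$, so $sk\ge Q/2$. Also $M=s\ge\min\{Q,S\}/2=\Omega(\min\{Q,D\})$.

Otherwise take Tile B with
$$h=\min\{\lfloor Q\rfloor,H,K-1\},\qquad s=\min\{S,\lfloor Q/h\rfloor\},\qquad b=\min\Big\{\Big\lfloor\frac{K-1}h\Big\rfloor,\Big\lfloor\frac Q{sh}\Big\rfloor\Big\}.$$
Here $h\ge1600S$ and $h\ge\min\{Q,D\}/4$. The area is at most $Q$. It is at least $Q/2$ unless $s=S$ and $b=\lfloor(K-1)/h\rfloor$. In that case it is at least $S(K-1)/2\ge Q/4$. □

**Theorem 7.** *There is an absolute constant $c_0>0$ such that the following holds whenever*
$$0<\Delta\le\frac{c_0\bar R}{NT\sqrt{1+\ln N}}.$$
*For suitable families $\mathcal R_j$, every agent-private protocol has regret $\Omega(NT\Delta)$ on some instance with means in $\{1/2,1/2+\Delta\}$.*

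*Proof:* First suppose $r=1$. Give every agent all items and the uniform distribution on $\min\{S,NT\}$ contexts. Any protocol is then a single learner with $NT$ users. The sole-holder calculation for Tile A, with horizon $NT$, gives regret at least $NT\Delta/16$.

Now suppose $r>1$, and put
$$Q=\min\Big\{T,\ SK,\ \frac{SK\sqrt D}{N\varepsilon'},\ \Big(\frac{SK}{N\varepsilon'}\Big)^2\Big\}.$$
The hypothesis implies $\Delta\le800c_0\sqrt{Q/T}$.

We place independent tiles on disjoint rectangles of $[S]\times[K]$, and assign each agent to at most one tile. An assigned agent uses only the contexts and items of its tile. Unassigned agents get arbitrary fixed repositories and see only cells of known mean when such cells are available; more generally, we dispose of them as follows. After filling the tiles below, if any agent is unassigned, give it the dummy context of a Tile A, or only the dummy item of a Tile B together with one of that tile's contexts. It then observes only rewards of mean $1/2$.

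The observations of agents outside a tile are thus independent of that tile, and the TTP could simulate those agents. So the protocol induces an agent-private protocol on each tile, and the tiles' regret bounds add.

If $Q\ge1$, use the tile of Lemma 7. Its rectangle, including the dummy, has at most $4Q$ cells, so at least $SK/(16Q)$ copies fit. By Lemma 5, each copy can take any number of agents up to $\max\{1,\lfloor\sqrt M/\varepsilon'\rfloor\}\ge\sqrt M/(2\varepsilon')$. The total capacity is
$$\Omega\Big(\frac{SK\sqrt{\min\{Q,D\}}}{Q\,\varepsilon'}\Big)=\Omega(N),$$
by the last two terms in the definition of $Q$. For small $c_0$, Lemma 5 gives regret $\Omega(NT\Delta)$.

If $Q<1$, spread all agents evenly over $S\lfloor K/2\rfloor$ copies of Tile C. Each copy has $n\le1+3N/(SK)$ agents. Since $\sqrt Q\le\min\{1,SK/(N\varepsilon)\}$, we have $\Delta\sqrt T(1+n\varepsilon)\le4000c_0$. Lemma 6 gives regret $\Omega(NT\Delta)$.

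In each case, some instance attains the average. □

**Corollary 1.** *Suppose $H>1600S$, $T\ge SK$, $N\le\sqrt H/\varepsilon'$ and $\delta\le1/(800N^2)$. Even if Definition 1 is required only for changes of one repository, with all users held fixed, the minimax regret is $\Omega(N\sqrt{SKT})$.*

*Proof:* Given the labels, the users in Tile B are independent of the holder sets. In Lemma 4 we may therefore also condition on the users of agent $i$, and replace only its repository. So Lemma 5 holds for Tile B under the weaker requirement.

For $Q=SK$, Lemma 7 gives a Tile B with $h\ge H/2$, which can take $\Omega(N)$ agents. Give the remaining agents only the dummy item. Apply Lemma 5 with $\Delta$ a small constant multiple of $\sqrt{SK/T}$. □

### 5.4 Proofs of the Main Theorems

*Proof of Theorem 1:* Theorem 7 gives the lower bound. For the upper bound, we show that on $\eta$-approximate instances some agent-private protocol has
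$$R\lesssim\eta NT+\sqrt{rSKNT}.\tag{5}$$
Consider which of $N$, $\sqrt D/\varepsilon$ and $SK/(N\varepsilon^2)$ is smallest.

- If it is $N$, each agent runs a standard bandit algorithm [17] in each context, without communication. The regret is $\lesssim\eta NT+N\sqrt{SKT}$.
- If it is $SK/(N\varepsilon^2)$, use RWV and Theorem 6.
- If it is $\sqrt D/\varepsilon$, then $N\le SK/(\varepsilon\sqrt D)$. Since $S\le D$, this gives $NS\le SK\sqrt D/\varepsilon$. Use PRB and Theorem 4.

Take $\eta=0$ and use $R\le NT$. □

*Proof of Theorem 2:* Divide both spaces into cubes of side $1/G$. Put $S=G^{d_c}$ and $H=K=G^{d_i}$, so that $G^{d_*}\le D\le2G^{d_*}$. Up to a constant, $\sqrt{rSK/(NT)}$ equals
$$\varphi(G)=\max\Big\{\sqrt{\tfrac{G^d}{NT}},\ \min\Big\{\sqrt{\tfrac{G^d}{T}},\ \sqrt{\tfrac{G^{d+d_*/2}}{\varepsilon NT}},\ \tfrac{G^d}{\varepsilon N\sqrt T}\Big\}\Big\}.$$
Each term increases with $G$. It equals $1/G$ exactly when $1/G$ is the corresponding term in the definition of $\gamma$. Hence $\varphi(1/\gamma)=\gamma$. Choose $G=\lceil1/\gamma\rceil+1\le3/\gamma$. Then $\gamma\le\varphi(G)\le3^d\gamma$.

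For the upper bound, each agent keeps one item from each cube that meets its repository, and replaces each context by its cube. These operations are local, so they preserve privacy. With the table given by $\mu$ at the cube centers, the resulting instance is $(1/G)$-approximate. The true regret exceeds the table regret by at most $2NT/G$. By (5), the regret is $\lesssim NT\gamma$.

For the lower bound, apply Theorem 7 with $\Delta$ a small constant multiple of $\gamma/\sqrt{1+\ln N}$, so that $\Delta\le1/G$. Place its contexts and items at the cube centers. Distinct centers are at least $1/G$ apart, so the table is $1$-Lipschitz. It extends to a $1$-Lipschitz function with values in $[1/2,1/2+\Delta]$. Every protocol for the Lipschitz model therefore has worst-case regret $\Omega(NT\gamma/\sqrt{1+\ln N})$. □

**Remark 2.** For constant $\varepsilon$, and ignoring logarithms, cooperation in the Lipschitz model starts to help at $N=T^{d_*/(2d+4)}$. The non-private rate is reached at $N=T^{d/2}$.

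## 6 Conclusion

We have determined, up to polylogarithmic factors, what agents with a common reward function can gain through a TTP while hiding their repositories and users under approximate differential privacy. Below about $\sqrt{S+H}/\varepsilon$ agents, they cannot in the worst case tell shared work from work that nobody else will do. Above that number, a board of rejected items lets them divide it. We leave open the rates under pure privacy and without a TTP, and whether polynomial-time protocols can reach the same threshold.
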